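# A Look-Ahead Approach to Bandit Multiple Testing with Optimal Round Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to find, with false discovery control, which of $n$ distributions have means above a baseline. Jamieson and Jain showed that roughly $n\Delta^{-2}$ samples suffice, where $\Delta$ is the unknown smallest effect. Their algorithm waits for each observation before it chooses the next. We sharpen their sample bound and determine how many rounds of feedback it needs. At any fixed small error level, our upper and lower bounds match up to constants, jointly in $n$, $\Delta$, the number $k$ of positives and the sample budget, for all four of their error criteria. Searching for an unknown $\Delta$ normally costs $\log(1/\Delta)$ rounds. We show that a small random pilot set divides this cost by $\log k$, that no method does better, and that the pilot's saving is lost if every positive must be found. In particular, given that $k\ge n^{\beta}$, and provided $\Delta\ge n^{-O(1)}$, the optimal $O(n\Delta^{-2})$ samples can be collected in $O(\log^* n)$ rounds without knowing $\Delta$.

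## 1 Introduction

A laboratory screens $n$ treatments to find those that beat a baseline. It can take thousands of measurements in parallel, but each round takes weeks. Two resources therefore matter: the number of measurements, and the number of times the experimenter must wait for results.

Jamieson and Jain [1] studied the first. They showed that adaptive allocation saves a logarithmic factor over uniform allocation, even when the effect sizes are unknown. Their algorithm is fully sequential, so its number of rounds is of the same order as its number of samples.

The unknown effect size is the main obstacle to working in few rounds. A round that is too small reveals nothing, and one that is too large wastes the budget. The usual remedy is to double the round size until something is found. We show that multiple testing allows a much faster search. A few of the positives are enough to reveal the right size of experiment, and a small random subset of the treatments will contain a few. This leads to the optimal trade-off between samples and rounds.

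### 1.1 Problem Statement

There are $n$ arms. Pulls are independent, and those of arm $i$ are identically distributed and 1-sub-Gaussian with mean $\mu_i$. We shift the known baseline to $0$ and assume $|\mu_i|\le1$, which covers rewards in $[0,1]$. Put
$$\mathcal H_1=\{i:\mu_i>0\},\qquad \mathcal H_0=\{i:\mu_i\le 0\},\qquad \Delta=\min_{i\in\mathcal H_1}\mu_i .$$

In a *round*, the algorithm chooses finitely many pulls, observes them together, and updates its set of discoveries. We write $\mathcal S_t$ for the set after the last round completed within $t$ pulls. The set stays fixed if the algorithm halts. Let $\mathrm{FDP}(\mathcal S)=|\mathcal S\cap\mathcal H_0|/(|\mathcal S|\vee1)$. The criteria below are those of [1], with a count of rounds added.

**Definition 1 (False alarms).** An algorithm is FDR-$\delta$ if $\mathbb E[\mathrm{FDP}(\mathcal S_t)]\le\delta$ for all $t$ on every instance. It is FWER-$\delta$ if, on every instance, it ever outputs a null arm with probability at most $\delta$.

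**Definition 2 (Detection).** A random set $\mathcal S$ is TPR-$\delta$ if $\mathbb E|\mathcal S\cap\mathcal H_1|\ge(1-\delta)|\mathcal H_1|$. It is FWPD-$\delta$ if $\mathbb P(\mathcal H_1\subseteq\mathcal S)\ge1-\delta$.

**Definition 3 (Samples and rounds).** Fix a detection criterion and an instance. The *sample complexity* is at most $\tau$ if $\mathcal S_t$ meets the criterion for all $t\ge\tau$. The algorithm *succeeds within $(\tau,R)$* if its output meets the criterion when it is halted before the first round that would exceed $\tau$ pulls or $R$ rounds.

Our algorithms never withdraw a discovery, so for them success within $(\tau,R)$ implies sample complexity at most $\tau$.

We use $\lesssim$ and $\gtrsim$ for inequalities up to absolute constants, and set $\mathrm{ll}(x)=\log\log(32/x)$. For $y\ge1$, let
$$\log^*(x;y)=\min\{j\ge1:\exp^{(j)}(y)\ge x\},$$
where $\exp^{(j)}$ is the $j$-fold iterate. We abbreviate $\log^*(x;1)$ to $\log^*x$.

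### 1.2 Contributions and Informal Summary of Main Results

Let $\Delta_i=\mu_i$ on $\mathcal H_1$ and $\Delta_i=\Delta-\mu_i$ on $\mathcal H_0$. The main result of [1], their Theorem 2, bounds the FDR+TPR sample complexity by a constant times
$$\min\Big\{n\Delta^{-2}\big(\log\tfrac1\delta+\mathrm{ll}(\Delta)\big),\ \sum_{i=1}^n\Delta_i^{-2}\big(\log\tfrac1\delta+\mathrm{ll}(\Delta_i)\big)+\sum_{i\in\mathcal H_1}\Delta_i^{-2}\log n\Big\}.\tag{1}$$

Our main contribution is the optimal number of rounds for a budget of $\lambda n\Delta^{-2}$ samples when $\Delta\in[\Delta_0,1]$ is unknown. It is expressed through
$$\Phi(p)=\Big(1+\frac{\log(1/\Delta_0)}{\log(2\lambda p)}\Big)\log^*(n;\lambda p)+\log^*(n/p;\lambda).\tag{2}$$
The first term is the cost of finding the scale of the effects. The second is the cost of locating them.

| Setting | Base overhead $\lambda_0$ | Rounds in [1] | Optimal rounds for $\lambda\ge C_\delta\lambda_0$ |
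|---|---|---|---|
| FDR, TPR | $1$ | order of the sample size | $\Theta(\Phi(k))$ |
| FWER, TPR | $1+k\log(n)/n$ | order of the sample size | $\Theta(\Phi(k))$ |
| FDR, FWPD | $1+\log k$ | order of the sample size | $\Theta(\Phi(1))$ |
| FWER, FWPD | $1+\log k$ | order of the sample size | $\Theta(\Phi(1))$ |

*Table 1. Summary for constant $\delta$ and $k\le n/2$ positives. In each row, $\lambda_0n\Delta^{-2}$ is the sample rate of [1] with its $\log\log$ factors dropped.*

For example, take $k=n^\beta$ with $0<\beta<1$, $\Delta_0=n^{-c}$, and $\lambda$ a large constant multiple of $\lambda_0$. Then TPR needs $\Theta(\log^*n)$ rounds, while FWPD needs $\Theta(\log n/\log\log n)$.

The saving in rounds does not cost samples. Theorem 1 reduces the first argument of (1) to $\Delta^{-2}(n\log(1/\delta)+\mathrm{ll}(\Delta))$, and it strengthens FDR control to $\mathbb E[\sup_t\mathrm{FDP}(\mathcal S_t)]\le\delta$. To complete the comparison, Theorem 4 improves the second argument as well.

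### 1.3 Related work

Xu, Wang and Ramdas [2] recast [1] using e-processes, gaining generality with the same sample complexity. Lin, Ma, Ren and Wei [3] treat general hypotheses by posterior sampling. The sample bounds in both papers are for fully sequential rules. Multistage procedures for sparse recovery [4, 5, 6] take a budget or the alternative as input, so they do not search over $\Delta$. Castro [7] shows that order $n\Delta^{-2}$ samples are necessary for FDR+TPR.

When the noise level or gap is known, $\log^*$ trade-offs are established for noisy OR, maximum and top-$k$ selection [8, 9, 10]. The tower-like schedule in our subroutine comes from this literature, and the second term of (2) is the FDR analogue of its bounds.

For unknown gaps, Jin, Shi, Xiao and Chen [11] identify the top $k$ arms in $O(\log(1/\Delta)\log^*n)$ rounds. Tao, Zhang and Zhou [12] prove that nearly sample-optimal best-arm identification needs $\Omega(\log(1/\Delta)/\log\log(1/\Delta))$ rounds. Jin, Zhang and Zhou [13] use fewer rounds on favorable instances, at a logarithmic cost in samples. Their bound is still of order $\log(1/\Delta)$ when all gaps are equal. To our knowledge, the dependence on $k$ in the first term of (2) is new as both an upper and a lower bound.

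Our proofs also borrow the following ideas.

- Subsampling makes it cheap to detect a signal [7] or to find a few good arms [14]. We use it to choose the size of later rounds.
- Paying the $\mathrm{ll}(\Delta)$ term only once goes back to Chen and Li [15] for best-arm identification.
- Letting a discovery pay for later tests is the principle of alpha-investing [16].
- Time-uniform FDP bounds from exponential supermartingales appear in [17].

## 2 Algorithm and Discussion

Fix $\delta\in(0,1/2]$ and set
$$\gamma=\delta/8,\qquad L=8\log(1/\gamma)\ge16,\qquad \epsilon_\ell=2^{-\ell}.$$
To *test* arm $i$ at scale $\ell$ and strength $a\ge1$ is to compute the mean $\widehat\mu_i$ of $\lceil64a4^\ell\rceil$ fresh pulls. The sub-Gaussian tail bound gives
$$\mathbb P\big(|\widehat\mu_i-\mu_i|\ge\epsilon_\ell/4\big)\le2e^{-2a}\le e^{-a}.\tag{3}$$
We use two acceptance regions, the half-line $J_\ell^+=[3\epsilon_\ell/4,\infty)$ and the band $J_\ell=[3\epsilon_\ell/4,3\epsilon_\ell]$.

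> **Algorithm 1: Sieve$(A,\ell,J,a,h)$.** If $A=\emptyset$, return $\emptyset$. Set $A_1=A$ and $a_1=a$. For $j=1,2,\dots$:
>
> 1. In one round, test each arm of $A_j$ at scale $\ell$ and strength $a_j$. Let $A_{j+1}=\{i\in A_j:\widehat\mu_i\in J\}$.
> 2. If $|A_{j+1}|<h$, return $\emptyset$.
> 3. If $|A_{j+1}|\ge e^{-a_j/2}|A_j|$, return $A_{j+1}$. Otherwise set $a_{j+1}=a_je^{a_j/4}$.

> **Algorithm 2.** Input: $\delta$, an overhead $\lambda\ge1$, and $k\in[n]$, intended as a lower bound on $|\mathcal H_1|$.
>
> Set $h=\lceil\gamma k\rceil$ for TPR and $h=1$ for FWPD. Set $b=1+\lfloor\frac14\log_2(\lambda h)\rfloor$ and $B=4^{b-1}$. Draw a uniformly random *pilot set* $\mathcal P$ of $\lceil n/h\rceil$ arms. Set $\mathcal S=\mathcal Q=\emptyset$.
>
> For epochs $u=1,2,\dots$, while $\mathcal P\ne\emptyset$, put $f_u=(u-1)b+1$ and do the following.
>
> 1. **Look ahead.** For $\ell=f_u,\dots,ub$, in parallel, run Sieve$(\mathcal P,\ell,J,BL,1)$. Use $J=J_\ell^+$ if $\ell=f_u$ and $J=J_\ell$ otherwise. If every output is empty, end the epoch. Otherwise *select* the largest $\ell$ with a nonempty output, and draw a *candidate* uniformly from that output.
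> 2. **Confirm.** Test the candidate at scale $\ell+1$ and strength $L+2\log u$. If its empirical mean is below $3\epsilon_\ell/8$, end the epoch. Otherwise it is an *anchor at scale $\ell$*: remove it from $\mathcal P$ and add it to $\mathcal S$ and $\mathcal Q$.
> 3. **Screen.** Add Sieve$([n]\setminus\mathcal S,\ell+2,J^+_{\ell+2},\lambda L,h)$ to $\mathcal S$. **If FWPD**, then also add Sieve$([n]\setminus\mathcal S,\ell+2,J^+_{\ell+2},\lambda L+\log|\mathcal S|,1)$, using the updated $\mathcal S$.
> 4. **If FWER**, test each arm of $\mathcal S\setminus\mathcal Q$ at scale $\ell+2$ and strength $L+2\log n$. Add those with $\widehat\mu_i\in J^+_{\ell+2}$ to $\mathcal Q$.
>
> The reported set is $\mathcal S$ for FDR and $\mathcal Q$ for FWER.

Only anchors leave the pilot set. Note that $b\le B\le\sqrt{\lambda h}<4B$.

### 2.1 False alarm control

A sieve returns its survivors only when there are far more than the nulls would explain, so its output is mostly true. This does not by itself control errors over all epochs. If every arm were null, repeated sieves would eventually return something.

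The anchor prevents this. It is the only arm tested at a level that is summable over epochs, so only one arm per epoch pays a $\log\log$ factor. Every screen is preceded by a different true discovery, which absorbs the screen's small chance of error. None of this depends on the input $k$ being correct.

### 2.2 Sampling strategies to save rounds

The pilot set is about $h$ times smaller than $[n]$. For the price of one screen at the first scale of an epoch, it can be examined at $b$ scales at once, and $b$ is of order $\log(2\lambda h)$.

The bands make it safe to act on what the pilot finds. An arm found in a band is, with high probability, both positive and weak. It shows that $\Delta\lesssim\epsilon_\ell$, so a full screen at scale $\ell$ is within budget.

Finally, at most $h-1$ positives are expected to be weaker than the weakest positive in the pilot set. TPR can afford to lose them. FWPD cannot, which is why it uses $h=1$.

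## 3 Main Results

We begin with the upper bound. In it, $\lambda_0$ is the entry of Table 1 with $|\mathcal H_1|$ in place of $k$.

**Theorem 1 (FDR or FWER, TPR or FWPD).** *On every instance and for all inputs, Algorithm 2 satisfies $\mathbb E[\sup_t\mathrm{FDP}(\mathcal S_t)]\le\delta$, and the sets $\mathcal Q_t$ are FWER-$\delta$. If $|\mathcal H_1|\ge k$, it succeeds within $(\tau,R)$, where*
$$\tau\lesssim\Delta^{-2}\big(\lambda n\log(1/\delta)+\lambda_0n+\mathrm{ll}(\Delta)\big),$$
$$R\lesssim U\log^*(n;\lambda h)+\min\Big\{U,\frac{|\mathcal H_1|}{h}+\frac1\delta\Big\}\log^*(n/h;\lambda),\qquad U=1+\frac{\log(1/\Delta)}{\log(2\lambda h)}.$$

The input $k=1$ needs no prior knowledge, and with $\lambda=1$ it already improves the first argument of (1).

Now fix $\delta$ and suppose $k\ge n^\beta$ and $\Delta\ge n^{-c}$. In the TPR settings $U=O(1)$, so $O(\log^*n)$ rounds suffice however large $|\mathcal H_1|$ is. If we allow the $r$-fold logarithm of $n$ as overhead, $O(r)$ rounds suffice.

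The lower bound applies even to algorithms that know $k$ and $\Delta_0$ and control FDR only at fixed times.

**Theorem 2 (Lower bound).** *Let $\delta\le1/12$, $1\le k\le n/2$, $\lambda\ge1$ and $\Delta_0\in(0,1]$. Consider an FDR-$\delta$ algorithm that uses at most $R$ rounds. Suppose its sample complexity is at most $\lambda n\Delta^{-2}$ on every unit-variance Gaussian instance with null means $0$, $|\mathcal H_1|=k$ and $\Delta\ge\Delta_0$.*

1. *If the criterion is TPR, then $R\gtrsim\Phi(k)$.*
2. *If the criterion is FWPD and $\lambda\ge1+\log k$, then $R\gtrsim\Phi(1)$.*

**Corollary 3 (Optimal trade-off).** *Fix $\delta\le1/12$. There is a constant $C_\delta$ with the following property. Take any row of Table 1, and let $1\le k\le n/2$, $\mathrm{ll}(\Delta_0)\le n$ and $\lambda\ge C_\delta\lambda_0$. Let $R^*$ be the least number of rounds of an algorithm that has that row's false alarm control and has sample complexity at most $\lambda n\Delta^{-2}$ whenever $|\mathcal H_1|=k$ and $\Delta\ge\Delta_0$. Then, up to factors depending only on $\delta$, $R^*$ equals $\Phi(k)$ for TPR and $\Phi(1)$ for FWPD.*

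The condition on $\Delta_0$ excludes only gaps that are doubly exponentially small in $n$. Remark 1 in Appendix D shows that some prior lower bound on $|\mathcal H_1|$ is necessary for the full saving.

Our last result covers diverse means. It uses a variant of Algorithm 2 that gives up the look-ahead saving.

**Theorem 4 (FDR, TPR, diverse means).** *There is an algorithm whose only input is $\delta$ and which always satisfies $\mathbb E[\sup_t\mathrm{FDP}(\mathcal S_t)]\le\delta$. Whenever $\mathcal H_1\neq\emptyset$, it succeeds for TPR within $(\tau,R)$, where $R\lesssim\log(2/\Delta)\log^*n$ and*
$$\tau\lesssim\sum_{i\in\mathcal H_1}\frac{\log(1/\delta)}{\Delta_i^2}+\sum_{i\in\mathcal H_0}\min\Big\{\frac{\log(1/\delta)}{\Delta^2},\frac{\log(1/\delta)+\mathrm{ll}(\Delta_i)}{\Delta_i^2}\Big\}+\frac{\mathrm{ll}(\Delta)}{\Delta^2}.$$

This is at most a constant times each argument of (1), and it has no $\log n$ term.

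We have not optimized constants or the dependence of $R^*$ on $\delta$. For FDR+FWPD with nearly all arms positive, the sample bound of [1, Theorem 3] can be smaller than ours.

## A Analysis Preliminaries

For each constant $C\ge1$ there is a $c$ with $\exp^{(c)}(y)\ge Cy^C$ for all $y\ge1$. Hence replacing $y$ by $Cy^C$, or $x$ by $x/C$, changes $\log^*(x;y)$ by at most $c$. Since $\log^*(x;y)\ge1$, this is also at most a constant factor. We use this fact without further comment.

For a sieve at scale $\ell$, we classify arms by their means.

| Region | *Inside* | *Outside* |
|---|---|---|
| $J_\ell^+$ | $\mu_i\ge\epsilon_\ell$ | $\mu_i\le\epsilon_\ell/2$ |
| $J_\ell$ | $\epsilon_\ell\le\mu_i\le2\epsilon_\ell$ | $\mu_i\le\epsilon_\ell/2$ or $\mu_i\ge13\epsilon_\ell/4$ |

Null arms are always outside. By (3), in a test of strength $a$, an inside arm fails with probability at most $e^{-a}$, and an outside arm passes with probability at most $e^{-a}$.

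**Lemma 1.** *Let $a\ge L$, let $h\ge1$ be an integer, and put $\theta=2\log(1/\gamma)$. Let $D$ be the output of Sieve$(A,\ell,J,a,h)$, and let $V$ be the number of outside arms in $D$. Conditionally on everything before the call:*

*(a) The call uses $\lesssim|A|a4^\ell$ pulls and at most $\log^*(|A|/h;a/4)$ rounds.*

*(b) Each inside arm of $A$ fails some test with probability at most $2e^{-a}$. Of the arms of $A$ that fail no test, at most $h-1$ are missing from $D$.*

*(c) $\mathbb E[V/(|D|\vee1)]\le2e^{-a/2}$.*

*(d) $\mathbb E\exp(\theta(V-\gamma|D|))\le e^{\theta\gamma/2}$.*

*Proof.* Since $a_{j+1}\ge a_j+2$, we have $\sum_je^{-a_j}\le2e^{-a}$ and $\sum_je^{-a_j/2}\le2e^{-a/2}$.

(a) If the sieve continues after round $j$, then $|A_{j+1}|a_{j+1}\le e^{-a_j/4}|A_j|a_j$. The costs therefore decrease geometrically. Continuing also requires $h\le|A_{j+1}|<e^{-a_j/2}|A|$. As $a_{j+1}/4\ge e^{a_j/4}$, this gives $|A|/h>e^{a_j/4}\ge\exp^{(j)}(a/4)$, which bounds the rounds.

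(b) The first claim is a union bound over $j$. An arm that fails no test is lost only if the sieve stops with fewer than $h$ survivors.

(c) Let $W_j$ count the outside arms in $A_{j+1}$, and let $y_j=e^{-a_j/2}|A_j|$. If a nonempty set is returned in round $j$, then $V=W_j$ and $|D|\ge y_j$. So $V/(|D|\vee1)\le\sum_jW_j/y_j$, where the sum is over the rounds that are run. Given the past, the $j$th term has mean at most $e^{-a_j/2}$.

(d) For the same reason,
$$e^{\theta(V-\gamma|D|)}\le1+\sum_je^{-z_j}\big(e^{\theta W_j}-1\big),\qquad z_j=\theta\gamma y_j .$$
Given the past, the tests in round $j$ are independent, so
$$\mathbb E\,e^{\theta W_j}\le\exp\big(|A_j|e^{\theta-a_j}\big)=e^{\kappa_jz_j},\qquad\kappa_j=\frac{e^{\theta-a_j/2}}{\theta\gamma}.$$
Because $e^\theta=\gamma^{-2}$ and $e^{-a/2}\le\gamma^4$, we have $\sum_j\kappa_j\le2\gamma/\theta\le\min\{1,\theta\gamma/2\}$. Convexity gives $e^{\kappa z}-1\le\kappa(e^z-1)$ for $\kappa\in[0,1]$. The $j$th term thus has conditional mean at most $\kappa_j$, and the total is at most $1+\theta\gamma/2$. ∎

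## B Anytime False Alarm Control

**Lemma 2.** *There is an event $\mathcal E_1$ of probability at least $1-\gamma-2\gamma^8$ on which every anchor at scale $\ell$ has mean above $\epsilon_{\ell+2}$, and $\mathrm{FDP}(\mathcal S_t)\le\delta/2$ for all $t$. Moreover, $\mathcal Q$ ever contains a null with probability at most $3\gamma^8$.*

*Proof.* By (3), a candidate in epoch $u$ with mean at most $\epsilon_\ell/4$ is confirmed with probability at most $\gamma^8u^{-2}$. Summing over $u$, the claim about anchors fails with probability at most $2\gamma^8$.

Let $D_1,D_2,\dots$ be the outputs of the successive sieves called in Step 3. By Lemma 1(d),
$$M_j=\exp\Big(\theta\sum_{v\le j}\big(|D_v\cap\mathcal H_0|-\gamma|D_v|-\gamma/2\big)\Big),$$
held fixed after the last call, is a nonnegative supermartingale with $M_0=1$. Ville's inequality states that such a process ever reaches $x$ with probability at most $1/x$. So, with probability at least $1-\gamma$, we have $M_j<e^{\theta/2}$ for all $j$. Let $\mathcal E_1$ be the intersection of this event with the claim about anchors.

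On $\mathcal E_1$, consider a time at which $j$ calls are complete, and put $V=|\mathcal S\cap\mathcal H_0|$. No anchor is null, so $V=\sum_{v\le j}|D_v\cap\mathcal H_0|$. The $D_v$ are disjoint, so $\sum_{v\le j}|D_v|\le|\mathcal S|$. The anchors are distinct members of $\mathcal S$, and each triggers at most two calls, so $j/2\le|\mathcal S|$. Therefore
$$V<2\gamma|\mathcal S|+\tfrac12 .$$
If $V\ge1$, then $V/2\le V-\frac12<2\gamma|\mathcal S|$. In either case $\mathrm{FDP}(\mathcal S)\le4\gamma=\delta/2$.

There are at most $n$ anchors, so Step 4 performs at most $n^2$ tests in total. Each admits a null with probability at most $\gamma^8n^{-2}$. Adding the probability of a null anchor gives $3\gamma^8$. ∎

In particular, $\mathbb E[\sup_t\mathrm{FDP}(\mathcal S_t)]\le\delta/2+2\gamma\le\delta$.

## C Proof of Theorem 1

Lemma 2 gives false alarm control. For detection, assume $|\mathcal H_1|\ge k$.

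For $x\in(0,1]$, let $\ell(x)$ be the scale with $\epsilon_{\ell(x)}<x\le2\epsilon_{\ell(x)}$. Put $\ell^*=\ell(\Delta)$, so that $4^{\ell^*}\le4\Delta^{-2}$.

Let $\mathcal P_0$ be the initial pilot set. If it contains a positive, let $i^\circ$ be one with the smallest mean. Put $\ell^\circ=\ell(\mu_{i^\circ})\le\ell^*$, and let $u^\circ=\lceil\ell^\circ/b\rceil$ be the epoch that contains this scale. The *decisive* epoch is the first one with an anchor at a scale $\ell$ satisfying $\epsilon_{\ell+2}\le\mu_{i^\circ}$. For a fixed instance, whether an epoch is decisive is determined before its screen starts.

**Good events.** Let $\mathcal E_2$ be the event $|\mathcal P_0\cap\mathcal H_1|\le4|\mathcal H_1|/h+1/\gamma$. This count is hypergeometric, with mean $m\le2|\mathcal H_1|/h$ and variance at most $m$. Chebyshev's inequality gives $\mathbb P(\mathcal E_2^c)\le m/(m+1/\gamma)^2\le\gamma/4$.

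Let $\mathcal E_3$ be the event that, if epoch $u^\circ$ starts with $i^\circ\in\mathcal P$, then none of the following occurs in that epoch.

- The sieve at scale $\ell^\circ$ omits $i^\circ$. This arm is inside, so by Lemma 1(b) the probability is at most $2\gamma^8$.
- The candidate is outside for the sieve that produced it. Summing Lemma 1(c) over the $b$ sieves bounds the probability by $2be^{-BL/2}\le2\gamma^4$.
- A candidate with mean above $\epsilon_\ell/2$ is not confirmed. By (3), the probability is at most $\gamma^8$.

Then $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ has probability at least $1-2\gamma$. In the next three steps we work on $\mathcal E$ and assume that $i^\circ$ exists.

**The decisive epoch comes in time.** We claim that it is no later than $u^\circ$, and that every scale selected through that epoch is at most $\ell^\circ+1$. This is immediate if it precedes $u^\circ$.

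Otherwise $i^\circ$ has not been an anchor before epoch $u^\circ$, because by $\mathcal E_1$ such an anchor would have met the condition for a decisive epoch. So $i^\circ\in\mathcal P$ when epoch $u^\circ$ starts. By $\mathcal E_3$, the selected scale satisfies $\ell\ge\ell^\circ$, the candidate has mean above $\epsilon_\ell/2$, and it is confirmed. Hence epoch $u^\circ$ is decisive.

If $\ell=f_{u^\circ}$, then $\ell\le\ell^\circ$. If not, the candidate is a positive in $\mathcal P_0$ with mean below $13\epsilon_\ell/4$. The choice of $i^\circ$ then gives $\epsilon_{\ell^\circ}<\mu_{i^\circ}<13\epsilon_\ell/4$, so $\ell\le\ell^\circ+1$.

**Samples.** By Lemma 1(a), Step 1 of epoch $u$ costs at most a constant times
$$\frac nh\,BL\,4^{ub}=\frac nh\,B^2L\,4^{f_u}\le\lambda nL4^{f_u}.$$
For $u\le u^\circ$, the $f_u$ are distinct and at most $\ell^*$. These costs therefore sum to $\lesssim\lambda nL\Delta^{-2}$.

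On $\mathcal E_1$ we have $|\mathcal S|\le2|\mathcal H_1|$. At a selected scale $\ell$, the other steps have the following costs.

- Step 2 and the first sieve of Step 3 cost $\lesssim4^\ell(\lambda nL+\log u)$.
- The FWPD sieve costs $\lesssim4^\ell n(\lambda L+\log|\mathcal H_1|)$.
- The FWER step costs $\lesssim4^\ell|\mathcal H_1|(L+\log n)$.

Since $|\mathcal H_1|\log n\le n(1+\log|\mathcal H_1|)$, the total in each setting is $\lesssim4^\ell(\lambda nL+\lambda_0n+\log u)$. The selected scales are distinct and at most $\ell^*+1$, and $\log u\le\log\ell^*\lesssim\mathrm{ll}(\Delta)$. Summing gives the stated $\tau$.

**Rounds.** Since $5b\ge\log_2(2\lambda h)$, we have $u^\circ\le1+(\ell^*-1)/b\lesssim U$. In each epoch, Steps 1 and 2 use at most
$$1+\log^*(n;BL/4)\le1+\log^*(n;\sqrt{\lambda h})\lesssim\log^*(n;\lambda h)$$
rounds. Steps 3 and 4 use at most $1+2\log^*(n/h;\lambda)$ rounds, and they run only after an anchor. The anchors are distinct members of $\mathcal P_0\cap\mathcal H_1$, at most one per epoch. Together with $\mathcal E_2$, this gives the stated $R$.

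So on $\mathcal E$, if $i^\circ$ exists, the decisive epoch ends within $(\tau,R)$. It remains to count the missed arms. The estimates below refer to the unhalted run and are not conditioned on $\mathcal E$.

**TPR.** Let $G$ count the positives with mean below $\mu_{i^\circ}$, and set $G=|\mathcal H_1|$ if $i^\circ$ does not exist. If $G\ge j$, then the $j$ weakest positives all lie outside $\mathcal P_0$. This has probability at most $(1-1/h)^j$, so $\mathbb EG\le h-1$.

Every other positive is inside for the decisive screen. By Lemma 1(b), that screen leaves at most $2\gamma^8|\mathcal H_1|+h-1$ of them out of $\mathcal S$ in expectation. Step 4 loses at most $\gamma^8|\mathcal H_1|$ more. Since $h-1<\gamma k\le\gamma|\mathcal H_1|$, the expected number of positives missed within $(\tau,R)$ is at most
$$\mathbb P(\mathcal E^c)|\mathcal H_1|+2(h-1)+3\gamma^8|\mathcal H_1|\le5\gamma|\mathcal H_1|\le\delta|\mathcal H_1|.$$

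**FWPD.** Here $\mathcal P_0=[n]$, so every positive is inside for the decisive screen. By Lemma 1(b) and Markov's inequality, $|\mathcal S|\ge|\mathcal H_1|/2$ after its first sieve, except with probability $4\gamma^8$. Given this, the second sieve misses a positive with probability at most $2|\mathcal H_1|\gamma^8/|\mathcal S|\le4\gamma^8$. Step 4 misses one with probability at most $\gamma^8$. The total failure probability is at most $2\gamma+9\gamma^8\le\delta$. ∎

## D Proofs of Theorem 2 and Corollary 3

We show that, for each possible gap, many rounds must end in a window just before the deadline for that gap. We then add up disjoint windows.

Fix $g\in(0,1]$ and integers $p\ge1$ and $r\ge0$. Put
$$\Gamma=2^{14}\lambda p^2,\qquad t=\lambda ng^{-2},\qquad t_0=t/\Gamma .$$
A round is *early* if it ends by time $t_0$, and *late* if it ends in $(t_0,t]$. The *truncated run* keeps all early rounds and the first $r$ late rounds, or all late rounds if there are fewer. Let $\mathcal F$ be generated by its transcript and the algorithm's random seed.

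Let $F$ be the event that the full run has at most $r$ late rounds. The size of a round is fixed before it starts, so $F\in\mathcal F$. On $F$, the set $\mathcal S_t$ is the last output of the truncated run.

Define $c_0=1$, $c_1=\Gamma$, and $c_{j+1}=e^{2c_j}$ for $j\ge1$. Since $4c_{j+1}\le e^{4c_j}$ for $j\geq 1$,
$$e^{c_r}\le\exp^{(r)}(4\Gamma)\qquad(r\ge1).\tag{4}$$

**Lemma 3.** *Let $r\ge1$. Let $\mathbb P$ be the law under a unit-variance Gaussian instance in which a set $I$ of at least $n/2$ arms have mean $0$. For $i\in I$, let $\mathbb P_i$ be the law when $\mu_i$ is raised to $g$. Write $\operatorname{avg}$ for the average over $i\in I$.*

*(a) For every $E\in\mathcal F$,*
$$|\operatorname{avg}\mathbb P_i(E)-\mathbb P(E)|\le\frac1{16p}+\sqrt{2e^{c_r}/n}.$$

*(b) For every $\mathcal F$-measurable set $W$ of at most $s$ arms,*
$$\operatorname{avg}\mathbb P_i(i\in W)\le\frac1{16p}+\sqrt{2se^{c_r}/n}.$$

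*Proof.* Give early rounds the cap $c_0$, and give the $j$th late round the cap $c_j$. Arm $i$ *overflows* in the first kept round that would bring its total number of pulls above $g^{-2}$ times the cap.

Let $N_i$ count its pulls in kept rounds strictly before it overflows, or in all kept rounds if it never does. Let $Z_i$ be the product of $\exp(gX-g^2/2)$ over the rewards $X$ of these pulls. Whether a pull is included is decided before it is observed, each pull belongs to one arm, and there are at most $t$ pulls. Successive conditioning under $\mathbb P$ therefore gives
$$\mathbb EZ_i=1,\qquad\mathbb E[Z_iZ_{i'}]=1\ \ (i\ne i'),\qquad\mathbb E\big[Z_i^2e^{-g^2N_i}\big]=1 .$$
In particular, $\mathbb EZ_i^2\le e^{c_r}$.

Let $O_{i,j}$ be the event that $i$ overflows in the $j$th late round. It is determined before that round, and on it $g^2N_i\le c_{j-1}$. Change of measure and Cauchy–Schwarz give
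$$\mathbb P_i(O_{i,j})=\mathbb E[Z_i\mathbf 1_{O_{i,j}}]\le\sqrt{e^{c_{j-1}}\mathbb P(O_{i,j})}.$$
At most $g^2t/c_j=\lambda n/c_j$ arms overflow in that round. By Jensen's inequality,
$$\operatorname{avg}\mathbb P_i(O_{i,j})\le\sqrt{2\lambda e^{c_{j-1}}/c_j}.$$
Similarly, at most $g^2t_0=\lambda n/\Gamma$ arms overflow in early rounds, and each has $g^2N_i\le1$. Early overflow thus has average probability at most $\sqrt{2e\lambda/\Gamma}$. Altogether,
$$\operatorname{avg}\mathbb P_i(i\text{ overflows})\le2\sqrt{2e\lambda/\Gamma}+\sqrt{2\lambda}\sum_{j\ge1}e^{-c_j/2}\le8\sqrt{\lambda/\Gamma}=\frac1{16p},$$
where we used $\sum_{j\ge1}e^{-c_j/2}\le2e^{-\Gamma/2}\le2/\sqrt\Gamma$.

When $i$ does not overflow, $Z_i$ is the likelihood ratio of the whole truncated run. So for any events $E_i\in\mathcal F$,
$$\operatorname{avg}\mathbb P_i(E_i)\le\frac1{16p}+\operatorname{avg}\mathbb E[Z_i\mathbf 1_{E_i}].$$

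For (a), the $Z_i$ are uncorrelated, so $\operatorname{avg}Z_i$ has mean $1$ and variance at most $2e^{c_r}/n$. Apply the last display to $E$ and to its complement. For (b), Cauchy–Schwarz bounds the last term by $\sqrt{e^{c_r}s/|I|}$. ∎

For $r=0$ we use a simpler tool. Raising the means on a set $K$ from $0$ to $g$ gives Kullback–Leibler divergence $g^2/2$ times the expected number of pulls of $K$ under the original law. Pinsker's inequality then bounds the total variation distance by $\sqrt{\mathrm{KL}/2}$.

We also need one consequence of FDR control. If there are $k$ positives, then $|\mathcal S_t|>2k$ forces $\mathrm{FDP}(\mathcal S_t)>1/2$. Hence
$$\mathbb P(|\mathcal S_t|>2k)\le2\delta.\tag{5}$$

Now choose $p$ and a reference law $\mathbb P^\circ$, neither of which depends on $g$.

- For TPR, $p=k$, and all means are $0$ under $\mathbb P^\circ$.
- For FWPD, $p=1$. Under $\mathbb P^\circ$, a fixed set of $k-1$ arms have mean $1$, and the rest, which form the set $I$, have mean $0$.

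**Lemma 4.** *Assume the hypotheses of Theorem 2, except that the number of rounds may be unbounded. Put $r=\log^*(n/(1024k^2);4\Gamma)-1$. Then $r+1\gtrsim\log^*(n;\lambda p)$, and $\mathbb P^\circ(F)\le1/2$ for every $g\in[\Delta_0,1]$.*

*Proof.* Let $y=\exp^{(r+1)}(4\Gamma)$. By definition, $y\ge n/(1024k^2)$. Also $y\ge e^{4\Gamma}\ge1024k^2$, because either $p=k$ or $\lambda\ge1+\log k$. Thus $n\le y^2\le e^y$, so $r+2\ge\log^*(n;4\Gamma)$. This proves the first claim.

If $r\ge1$, then (4) and the definition of $r$ give $e^{c_r}<n/(1024k^2)$. The bound in Lemma 3(a) is then at most $1/(8p)$. The bound in Lemma 3(b) with $s=2k$ is at most $1/8$.

*TPR.* Let $\overline{\mathbb P}_j$ be the law when a uniformly random set of $j$ arms have mean $g$ and the rest have mean $0$. We claim that, on $\mathcal F$, the laws $\overline{\mathbb P}_k$ and $\overline{\mathbb P}_0=\mathbb P^\circ$ are within $1/8$ in total variation.

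If $r\ge1$, averaging Lemma 3(a) over the $j$-sets bounds the distance between $\overline{\mathbb P}_j$ and $\overline{\mathbb P}_{j+1}$ by $1/(8k)$, and we sum over $j<k$. If $r=0$, the divergence averaged over $k$-sets is at most $kg^2t_0/(2n)$, so the distance is at most $\sqrt{k\lambda/(4\Gamma)}\le1/8$.

TPR gives $\overline{\mathbb P}_k(\mathcal S_t=\emptyset)\le\delta$, and FDR gives $\mathbb P^\circ(\mathcal S_t\ne\emptyset)\le\delta$. Since $F\cap\{\mathcal S_t=\emptyset\}\in\mathcal F$,
$$\mathbb P^\circ(F)\le\delta+\mathbb P^\circ(F,\mathcal S_t=\emptyset)\le2\delta+1/8\le1/2 .$$

*FWPD with $r\ge1$.* Let $W=\mathcal S_t$ on $F\cap\{|\mathcal S_t|\le2k\}$, and $W=\emptyset$ otherwise. Each $\mathbb P_i$ has $k$ positives and gap $g$. By FWPD, (5) and Lemma 3(b),
$$\operatorname{avg}\mathbb P_i(F)\le3\delta+\operatorname{avg}\mathbb P_i(i\in W)\le3\delta+1/8 .$$
Lemma 3(a) then gives $\mathbb P^\circ(F)\le3\delta+1/4\le1/2$.

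*FWPD with $r=0$.* On $\mathcal F$, the average distance between $\mathbb P_i$ and $\mathbb P^\circ$ is at most $\sqrt{\lambda/(2\Gamma)}\le1/8$. FWPD therefore gives $\operatorname{avg}\mathbb P^\circ(F,i\notin\mathcal S_t)\le\delta+1/8$. Under $\mathbb P^\circ$ we have $|\mathcal S_t\cap I|\le n\,\mathrm{FDP}(\mathcal S_t)$, so $\operatorname{avg}\mathbb P^\circ(i\in\mathcal S_t)\le2\delta$. Adding these gives $\mathbb P^\circ(F)\le3\delta+1/8\le1/2$. ∎

**Proof of Theorem 2.** Apply Lemma 4 with $g=\Gamma^{-j/2}$ for each integer $0\le j\le2\log(1/\Delta_0)/\log\Gamma$. The windows $(\lambda n\Gamma^{j-1},\lambda n\Gamma^j]$ are disjoint. Under the single law $\mathbb P^\circ$, at least $(r+1)/2$ rounds are expected to end in each. Therefore
$$R\gtrsim\Big(1+\frac{\log(1/\Delta_0)}{\log(2\lambda p)}\Big)\log^*(n;\lambda p).$$
This is the first term of $\Phi(p)$. For $p=1$ it dominates the second term, which settles FWPD. It also shows that $R\ge1$.

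For the second term under TPR, use the truncated run with $g=1$, $p=1$ and $r=R$. Then $\mathcal S_t$ is $\mathcal F$-measurable. Let $W=\mathcal S_t$ if $|\mathcal S_t|\le2k$, and $W=\emptyset$ otherwise.

Apply Lemma 3(b) to each instance with $k-1$ arms of mean $1$ and all others of mean $0$, and average over these instances. The added arm is then a uniform member of a uniform $k$-set of positives. By TPR and (5),
$$1-3\delta\le\frac1{16}+\sqrt{4ke^{c_R}/n}.$$
Hence $e^{c_R}\ge n/(16k)$. By (4), $R\ge\log^*(n/(16k);2^{16}\lambda)\gtrsim\log^*(n/k;\lambda)$. ∎

**Proof of Corollary 3.** FWER-$\delta$ implies FDR-$\delta$, so Theorem 2 gives the lower bound in all four rows.

For the upper bound, run Algorithm 2 with input $k$ and overhead $\lambda/C_\delta\ge1$. Since $\mathrm{ll}(\Delta)\le n$ and $\lambda_0\le\lambda/C_\delta$, Theorem 1 gives $\tau\le\lambda n\Delta^{-2}$ when $C_\delta$ is large enough. For TPR we have $\gamma k\le h\le k$, and for FWPD we have $h=1$. The round bound is thus $O_\delta(\Phi(k))$ or $O_\delta(\Phi(1))$ respectively, uniformly over $\Delta\ge\Delta_0$. Halt after that many rounds. False alarm control is preserved because it is uniform in time. ∎

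**Remark 1 (The input $k$ is needed).** Suppose an FDR-$\delta$ algorithm, with $\delta\le1/12$, has TPR sample complexity at most $\lambda n\Delta^{-2}$ on all instances with one positive. Run it on $k$ randomly placed Gaussian positives with gap $\Delta$ and nulls of mean $0$.

Until time $t_1=n/(16k\Delta^2)$, Pinsker's inequality keeps its law within $1/8$ of the all-null law. So $\mathcal S_{t_1}$ is empty with probability at least $3/4$. By Lemma 4 for one positive, each window that ends by $t_1$ contains $\gtrsim\log^*(n;\lambda)$ rounds with probability at least $3/8$. The expected number of rounds spent by time $t_1$ is therefore
$$\gtrsim\frac{\log(1/(16\lambda k\Delta^2))}{\log(2\lambda)}\log^*(n;\lambda).$$
For small $\Delta$, this has no $\log k$ saving in the denominator.

## E Proof of Theorem 4

Run the FDR+TPR version of Algorithm 2 with $k=\lambda=1$. Then $h=b=B=1$, and epoch $u$ examines only scale $u$. Make two changes.

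- Run screens on $\mathcal P$, and remove every discovered arm from $\mathcal P$.
- Begin epoch $u$ by testing each arm of $\mathcal P$ at scale $u$ and strength $L$. *Prune* from $\mathcal P$ the arms with $\widehat\mu_i<-w_u$, where $w_u=2^{-u}\sqrt{1+(\log u)/L}$.

The proof of Lemma 2 applies unchanged. By Lemma 1(a), the first $\ell^*$ epochs use $\lesssim\log(2/\Delta)\log^*n$ rounds.

In a pruning test, a deviation of $w_u$ in a given direction has probability at most $\gamma^8u^{-2}$. So a given positive is ever pruned with probability at most $2\gamma^8$.

**When arms leave.** For $i\in\mathcal H_1$, put $u_i=\ell(\mu_i)$. Suppose $i\in\mathcal P$ at the start of an epoch $u\ge u_i$. It can remain there only if one of four things happens: the first sieve omits it, the candidate is outside, a candidate that is not outside is rejected, or the screen omits it. The conditional probability of this is at most
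$$2\gamma^8+2\gamma^4+\gamma^8+2\gamma^8\le q:=3\gamma^4 .$$
Also, $L4^{u_i}\le4L\Delta_i^{-2}$.

For $i\in\mathcal H_0$, let $v_i$ be the first $u$ with $2w_u\le|\mu_i|$, which is infinite if $\mu_i=0$. Put $u_i=\min\{v_i,\ell^*\}$. The sequence $w_u$ decreases, so in each epoch $u\ge v_i$ the arm survives pruning with probability at most $\gamma^8\le q$.

Suppose $\mu_i<0$. Since $w_u\le2^{-u/2}$, we have $v_i\le1+2\log_2(2/|\mu_i|)$. The minimality of $v_i$ gives
$$L4^{v_i}\le16\mu_i^{-2}(L+\log v_i)\lesssim\mu_i^{-2}\big(L+\mathrm{ll}(|\mu_i|)\big).$$
Considering the cases $|\mu_i|\ge\Delta$ and $|\mu_i|<\Delta$ separately, every null satisfies
$$L4^{u_i}\lesssim\min\big\{L\Delta^{-2},\ \Delta_i^{-2}(L+\mathrm{ll}(\Delta_i))\big\}.$$

**Total cost.** Let $\mathcal P_u$ be the set $\mathcal P$ at the start of epoch $u$. Put
$$H=\sum_i4^{u_i},\qquad X=\sum_i\ \sum_{u_i<u\le\ell^*}4^u\mathbf 1\{i\in\mathcal P_u\}.$$
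By Lemma 1(a), the first $\ell^*$ epochs cost at most a constant times
$$\sum_{u\le\ell^*}4^u\big(L|\mathcal P_u|+\log u\big)\lesssim L(H+X)+\Delta^{-2}\mathrm{ll}(\Delta).$$
For $u_i<u\le\ell^*$ we have $\mathbb P(i\in\mathcal P_u)\le q^{u-u_i}$, so $\mathbb EX\le8qH$. By Markov's inequality, $X\le H$ except with probability $8q$. In that case the first $\ell^*$ epochs end within the stated $(\tau,R)$.

Finally, a given positive is undiscovered after epoch $\ell^*$ only if it was pruned or is still in $\mathcal P$. It is therefore missed within $(\tau,R)$ with probability at most $8q+2\gamma^8+q\le\delta$. Averaging over $\mathcal H_1$ proves the TPR guarantee. ∎
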